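\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\begin{frontmatter}

\title{On the Capacity of Noisy Gate Sets under Unrestricted Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines which finite sets of gates have a computing capacity in the model of Elias when no constraint is put on the decoder. In this model, $k$ instances of a circuit are evaluated on $n$ copies of a finite device. Each operand is encoded separately, nothing is recoded between gates, the outputs go through a memoryless channel, and the maximal error probability must vanish.

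There are only two cases. If the gates cannot express conjunctions of unbounded length, then a suitable device and a single code of positive rate serve all circuits. Otherwise, on every finite device whose channel has positive transition probabilities, some circuit with $m$ operands has capacity $O(\log m/m)$. Up to the logarithm, this is the rate obtained by forwarding all the operands to the decoder.

For the noisy AND gate, the bound holds for the plain conjunction of $m$ operands. On any other finite device with such a channel, a chain of AND gates with $m$ operands has capacity $O(1/\log\log m)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Elias \cite{Elias} asked whether block codes can do for noisy gates what they do for noisy channels. He encoded blocks of operands separately, applied a noisy gate position by position, and decoded the result. Linear codes give a positive rate for the exclusive OR. For the AND gate his conclusions were negative, and they were strengthened by Peterson and Rabin \cite{PR} and by Winograd \cite{Winograd}. Ahlswede \cite{Ahlswede} proved the most general of these converses, under injectivity and monotonicity assumptions on the decoding.

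Such assumptions are meant to keep the reliable decoder from doing the computation. Without them, an AND gate can be used as a wire: one operand is held at $1$ while the other is transmitted, and the decoder computes the conjunction itself. The assumptions exclude this scheme, but they also exclude every code in which a result has several error-free representations. Polynomial codes, which are central in fault-tolerant computation \cite{Spielman}, are of this kind.

Positive results were obtained in other models. Winograd and Cowan \cite{WC} treated modules made of a perfect function followed by a channel. Nazer and Gastpar \cite{NG} computed linear functions over multiple access channels. Simon \cite{Simon}, whose paper is the starting point of the present one, defined a capacity for general noisy computations by encoding the operands jointly. He also restated the general question: which computations admit efficient codes, and at what cost?

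The present paper returns to separate encoding and removes every constraint on the decoder. This makes sense once whole circuits are considered. Forwarding $m$ operands gives a rate of order $1/m$, so a decoder working at a much higher rate cannot be receiving them. A set of gates has a capacity if some positive rate is achievable for all its circuits. The device is allowed to differ from the gates that it implements.

It is shown that the conjunction is the only obstacle. Gates which cannot express long conjunctions have a capacity. For all other gates, on every finite noisy device, forwarding is optimal for the worst circuits up to a factor $O(\log m)$. The noisy AND gate itself achieves at most $O(\log m/m)$ on the conjunction of $m$ operands, whereas the noiseless gate achieves rate $1$. This contrast separates the problem from function computation over individual links \cite{HK}, where the limitation is already present without noise.

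The main contributions are the converses. The coding theorem uses algebraic geometry codes in the manner of Chen and Cramer \cite{CC}. The dividing condition has appeared in other settings. Programs over a finite group compute long conjunctions exactly when the group is not nilpotent \cite{BST}. Nilpotency and Ramsey arguments also govern bounded multiparty communication \cite{RTT,CKKSTT}. For general algebras the corresponding notion is supernilpotence \cite{Bulatov,AM}. Its decomposition into prime power parts, known for Mal'cev algebras \cite{Kearnes,AM}, is the model for the auxiliary Lemma~\ref{LemCover}.

Part~\ref{PartModel} gives the model and states the results. Part~\ref{PartCapacity} proves them. Section~\ref{SecCoding} contains the coding theorem. Section~\ref{SecAnd} proves the converse for the noisy AND gate, and Section~\ref{SecGeneral} extends it to all gate sets with unbounded conjunctions. Section~\ref{SecChain} treats a chain of AND gates on an arbitrary device. Section~\ref{SecExamples} gives examples. Lemma~\ref{LemCover} is proved in the appendix.

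\part{Preliminaries: gate sets, devices and codes}\label{PartModel}

\section{Model for coded circuits}

Information is measured in nats, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. Self-maps of a set are composed from left to right.

\begin{definition}
A \emph{gate set} $\bA$ is a finite set $A$, $|A|\ge2$, with finitely many operations of positive arity, called gates. A \emph{circuit} $g$ with $m$ operands is a formula in the gates and in variables taken from $x_1,\dots,x_m$, which may be repeated. It computes a function $g^{\bA}:A^m\to A$.
\end{definition}

Only the functions computed matter below, so circuits with fan-out are identified with their unfoldings. Constants are supplied as operands.

\begin{definition}
An \emph{algebra} $\bB$ for $\bA$ is a finite set $B$ with, for each gate, an arbitrary operation on $B$ of the same arity. A \emph{device} is an algebra $\bB$ together with a channel $W$ from $B$ to a finite set $\mathcal Y$. The device is \emph{noisy} if $W(y|b)>0$ for all $b$ and $y$.
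\end{definition}

A circuit thus also defines a function $g^{\bB}:B^m\to B$. Both functions act on blocks position by position.

\begin{definition}
A $(k,n,\epsilon)$\emph{-code} for $g$ consists of arbitrary encoders $\cU_1,\dots,\cU_m:A^k\to B^n$ and an arbitrary decoder $\mathcal V:\mathcal Y^n\to A^k$ with the following property. For all $x_1,\dots,x_m\in A^k$, if the word $g^{\bB}(\cU_1(x_1),\dots,\cU_m(x_m))$ is sent through $n$ independent copies of $W$, the decoder returns $g^{\bA}(x_1,\dots,x_m)$ with probability at least $1-\epsilon$.

The \emph{capacity} $C(g)$ on the device is the supremum of $\limsup k/n$ over sequences of codes with $n\to\infty$ and $\epsilon\to0$. The infimum of $C(g)$ over circuits with $m$ operands is denoted by $C_m$.
\end{definition}

The code may depend on the circuit, and the block length tends to infinity with the circuit fixed. Only the final output is noisy.

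\begin{definition}
A circuit is \emph{controlled} by $m$ bits if each operand is given a value which is a function, possibly constant, of one of the bits. It is a \emph{conjunction of length $m$} if there are $a_0\ne a_1$ in $A$ such that the output is $a_1$ when all the bits are $1$, and $a_0$ otherwise. The gate set has \emph{bounded conjunctions} if the lengths of its conjunctions are bounded.
\end{definition}

Fixing a bit to $1$ shortens a conjunction. Hence a gate set with unbounded conjunctions has conjunctions of every length.

\section{Main results}

\begin{theorem}\label{ThmMain}
Let $\bA$ be a gate set.
\begin{enumerate}
\item If $\bA$ has bounded conjunctions, there is an algebra $\bB$ such that $\inf_m C_m>0$ for every channel $W$ on $B$ with pairwise distinct rows. At each block length, one encoder and one decoder serve all operands and all circuits. The error probability is exponentially small.
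\item Otherwise, for every noisy device there is a constant $c$ such that
$$C_m\le c\,\frac{\ln m}{m}\qquad\text{for all }m\ge2.$$
\end{enumerate}
\end{theorem}

The second bound is tight up to the logarithm. Take $B=\{0,1\}$ and implement every gate by OR. The operands can then be sent one at a time with a channel code, while the other encoders send zeros. If $C_W$ is the Shannon capacity of $W$, this gives $C_m\ge C_W/(m\ln|A|)$.

The hard circuit in Theorem~\ref{ThmMain} depends on the device and may be very large. The next theorem concerns the natural circuit.

\begin{theorem}\label{ThmAnd}
Let $\bA=(\{0,1\},\wedge)$ and $g_m=(\cdots(x_1\wedge x_2)\wedge\cdots)\wedge x_m$.
\begin{enumerate}
\item On a noisy device with $\bB=\bA$, there is a constant $c$, depending only on $W$, such that for all $m\ge2$
$$\frac{C_W}{m\ln2}\le C(g_m)\le c\,\frac{\ln m}{m}.$$
\item On any noisy device, let $q=|B|$ and let $\Lambda$ be the largest Kullback--Leibler divergence between two rows of $W$. For all $m\ge16$,
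$$C(g_m)\le\frac{8q(\Lambda+\ln q)}{\ln(\lfloor\log_2m\rfloor-2)}.$$
\end{enumerate}
\end{theorem}

\part{Capacity of a gate set}\label{PartCapacity}

\section{Achievability of a positive rate}\label{SecCoding}

Let $p$ be a prime and $Z$ a finite set. Let $\FF_p[Z]$ be the vector space with basis $([z])_{z\in Z}$. A map $\phi:A^m\to Z$ has \emph{$p$-degree} at most $D$ if $x\mapsto[\phi(x)]$ is a sum of functions that each depend on at most $D$ variables. The construction relies on the following lemma, proved in the appendix.

\begin{lemma}\label{LemCover}
Assume that $\bA$ has bounded conjunctions. There are an integer $D\ge1$, finitely many primes $p$, and for each of them an algebra $\bA_p$ and a map $\iota_p:A\to A_p$, such that for every circuit $g$:
\begin{enumerate}
\item the map $x\mapsto g^{\bA_p}(\iota_px)$ has $p$-degree at most $D$;
\item $g^{\bA}(x)$ is a function, not depending on $g$, of the tuple $(g^{\bA_p}(\iota_px))_p$.
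\end{enumerate}
\end{lemma}

\begin{proposition}\label{PropCoding}
Assume that $\bA$ has bounded conjunctions. There are an algebra $\bB$, an integer $c$, and for every $k$ an encoder $\cU:A^k\to B^{ck}$ with the following property. Consider the words $g^{\bB}(\cU(x_1),\dots,\cU(x_m))$ for all circuits and all operands. Distinct words differ in at least $k$ positions, and each word determines $g^{\bA}(x_1,\dots,x_m)$ without knowledge of $g$.
\end{proposition}

\begin{proof}
Fix a prime $p$ of Lemma~\ref{LemCover} and a power $\ell\ge6D+3$ of $p$. Let $\bB_p$ be the space $\FF_{\ell^2}[A_p]$, with the operations of $\bA_p$ extended multilinearly. Fix $a_0\in A$. For $\xi=(\xi_a)_{a\ne a_0}$, put
$$v(\xi)=[\iota_pa_0]+\sum_{a\ne a_0}\xi_a\big([\iota_pa]-[\iota_pa_0]\big).$$
If no variable is repeated in $g$, then $g^{\bB_p}$ is multilinear in the variables that occur. The coefficient of a monomial of degree $d$ in $g^{\bB_p}(v(\xi^1),\dots,v(\xi^m))$ is then a finite difference of $x\mapsto[g^{\bA_p}(\iota_px)]$ in $d$ distinct variables. It vanishes for $d>D$, so this polynomial has degree at most $D$. Identifying variables gives the same bound for every circuit.

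For every $j\ge1$ there is a function field over $\FF_{\ell^2}$ of genus $\mathfrak g\le\ell^j$ with at least $(\ell-1)\ell^j$ rational places \cite{GS}. Choose $j$ with $k\le\ell^j\le\ell k$. There are enough rational places to choose distinct $P_\infty$, $P_1,\dots,P_k$ and $Q_1,\dots,Q_{6D\ell^j}$. The divisor $G=(2\mathfrak g+k-1)P_\infty$ has degree at most $3\ell^j$. By the Riemann--Roch theorem, evaluation of $\mathcal L(G)$ at $P_1,\dots,P_k$ is onto.

For $x\in A^k$ and $a\neq a_0$, choose $\varphi_a\in\mathcal L(G)$ with $\varphi_a(P_t)=1_{\{x_t=a\}}$ for all $t$. Encode $x$ by the word whose $i$th symbol is $v((\varphi_a(Q_i))_a)$. The output of any circuit $g$ is then $(\Phi(Q_i))_i$, where $\Phi$ is a vector of functions in $\mathcal L(DG)$. Moreover, $\Phi(P_t)$ is the basis vector given by the value of $g^{\bA_p}$ in instance $t$. A nonzero function in $\mathcal L(DG)$ has at most $3D\ell^j$ zeros. Hence the output determines $\Phi$, and distinct outputs differ in at least $3D\ell^j\ge k$ positions.

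The length is at most $6D\ell k$. Repeat positions to reach a length $ck$ common to all the primes, and take $\bB=\prod_p\bB_p$. The second statement of Lemma~\ref{LemCover} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}(1)]
Repeat each position a constant number of times, so that its symbol is recovered from the channel outputs with error probability below $1/(4c)$. This is possible because the rows of $W$ are distinct. By Hoeffding's inequality, fewer than $k/2$ of the $ck$ symbols are wrong, except with probability $e^{-\Omega(k)}$. The nearest word of Proposition~\ref{PropCoding} then gives the result.
\end{proof}

{\bf Remark:} the same correction can be applied after every gate, and it leaves error-free words unchanged. With such reliable restoring organs, a circuit whose $s$ gates are all noisy fails with probability at most $se^{-\Omega(k)}$.

\section{The converse for the noisy AND gate}\label{SecAnd}

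A block of bits is identified with the set of its zeros, so that conjunction becomes union. Operand $j$ is a set $X_j\subset[k]$, and its codeword is a set of positions. The decoder can see this codeword only on the positions which the earlier codewords have left open.

The idea of the proof is the following. If no earlier operand contains $t$, the open positions must reveal whether $t\in X_j$. Only a bounded number of positions can be strongly tied to $t$, and these cannot account for a vanishing error probability. A slight enlargement of the open set must therefore reveal a constant fraction of $X_j$, including elements that earlier operands already cover. However, each position can serve only $O(\ln m)$ operands in this way.

Fix $0<\kappa\le1/2$. For $J\subset[N]$, the \emph{view on $J$} of a set $P\subset[N]$ is the family of bits $1_{\{i\in P\}}$, $i\in J$, each flipped independently with probability $\kappa$.

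\begin{lemma}\label{LemOpen}
Let $m$ exceed a suitable absolute constant, and let $\epsilon\le\frac14\kappa^{10m^{35}}$. Let $P_1,\dots,P_m$ map subsets of $[k]$ to subsets of $[N]$. Assume the following for all $j$, all $X_1,\dots,X_{j-1}\subset[k]$ and all $t\notin\bigcup_{l<j}X_l$: from the view of $P_j(X)$ on
$$O_j=[N]\setminus\bigcup_{l<j}P_l(X_l),$$
some test decides whether $t\in X$, with error probability at most $\epsilon$ for every $X$. Then
$$k\le300\ln(1/\kappa)\,N\,\frac{\ln m}{m}.$$
\end{lemma}

\begin{proof}
It may be assumed that $N\le mk$. Put $\gamma=m^{-10}$ and $\theta=m^{-12}$.

\emph{Step 1: random operands.} Give the elements of $[k]$ independent types \emph{in}, \emph{out} and \emph{hidden}, with probabilities $(1-\gamma)/2$, $(1-\gamma)/2$ and $\gamma$. Let $\cG$ be the vector of types and $R$ the set of hidden elements. Let $T$ consist of the elements of type in, together with a uniform random subset of $R$. Thus $T$ is uniform and independent of $R$.

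Given $(\cG,T)$, let $X_1,\dots,X_m$ be independent uniform subsets of $T$. They define the open sets $O_j$. Given $\cG$, let $X$ have the law of $X_1$ and be independent of $(T,X_1,\dots,X_m)$. Put
$$p_{ij}(\cG)=\PP(i\in O_j|\cG),\qquad K_j(\cG)=\{i:p_{ij}(\cG)\ge\theta\}.$$

\emph{Step 2: some operand makes little use of the enlarged open set.} It is claimed that for some $j$
\begin{equation}\label{EqWeight}
\EE\,\big|P_j(X)\cap(K_j(\cG)\cup O_j)\big|\le N\,\frac{12\ln m+6}{m}.
\end{equation}
Fix a position $i$ and let
$$\lambda_j=\sum_{l<j}\PP(i\in P_l(X_l)|T),\qquad
\bar\lambda_j=\EE(\lambda_j|\cG)=\sum_{l<j}\PP(i\in P_l(X)|\cG).$$
The set $X_1$ contains each element independently with probability $1/4$. Expand $\sum_{l<j}1_{\{i\in P_l(X_1)\}}$ in the orthonormal basis of products of the functions $(4\cdot1_{\{t\in X_1\}}-1)/\sqrt3$. The coefficients $c_S$, $S\subset[k]$, satisfy $\sum c_S^2\le m^2$. Let $\chi_t=1$ for $t\in T$ and $\chi_t=-1$ otherwise, and let $\chi_S=\prod_{t\in S}\chi_t$. Conditioning on $T$ gives
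$$\lambda_j=\sum_Sc_S\,3^{-|S|/2}\chi_S.$$
Given $\cG$, write $\lambda_j-\bar\lambda_j=\sum_{\emptyset\ne S\subset R}b_S\chi_S$ and put $V_j=\sum3^{|S|}b_S^2$. Bonami's inequality \cite{Bonami} states that $\EE((\lambda_j-\bar\lambda_j)^4|\cG)\le V_j^2$. By orthogonality,
$$\EE V_j=\sum_Sc_S^2\,\EE\big(3^{-|S\setminus R|}1_{\{S\cap R\ne\emptyset\}}\big)
\le\sum_Sc_S^2\,|S|\gamma\big(\gamma+\tfrac13\big)^{|S|-1}\le\gamma m^2.$$
So, outside an event of probability at most $\gamma m^3\sqrt{2/\theta}=\sqrt2/m$, one has $V_j^2<\theta/2$ for all $j$. Also,
$$p_{ij}(\cG)\le\EE(e^{-\lambda_j}|\cG)\le e^{1-\bar\lambda_j}+V_j^2.$$
Outside that event, $i\in K_j(\cG)$ therefore implies $\bar\lambda_j\le1+\ln(2/\theta)$. The increments $\bar\lambda_{j+1}-\bar\lambda_j=\PP(i\in P_j(X)|\cG)$ lie in $[0,1]$, and hence
$$\sum_j\PP\big(i\in P_j(X)\cap K_j(\cG)\big)\le2+\ln(2/\theta)+\sqrt2\le12\ln m+5.$$
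Since $\EE|O_j\setminus K_j(\cG)|\le\theta N$, summing over $i$ and averaging over $j$ proves (\ref{EqWeight}). Fix such a $j$ and drop it from the notation.

\emph{Step 3: a bounded number of positions can be discarded.} For $t\in[k]$ and $J\subset[N]$, let $Q_0$ and $Q_1$ be the laws, given $\cG$, of the views on $J$ of $P(X\setminus\{t\})$ and $P(X\cup\{t\})$. Their overlap
$$\omega_t(\cG,J)=\sum_y\min(Q_0(y),Q_1(y))$$
does not depend on the type of $t$. Each noisy bit takes each value with probability at least $\kappa$. Hence, for $J\subset J'$,
\begin{equation}\label{EqOverlap}
\omega_t(\cG,J')\le\omega_t(\cG,J)\le\kappa^{-|J'\setminus J|}\,\omega_t(\cG,J').
\end{equation}
Now let $t$ be uniform in $[k]$ and independent of everything else. Consider three conditional laws:
\begin{itemize}
\item $\PP_0$, given that $t$ is hidden and $t\notin T$;
\item $\PP_1$, given that $t$ is hidden and $t\in T$;
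\item $\PP_2$, given that $t$ has type in.
\end{itemize}
For hidden $t$, let $\cG'$ be $\cG$ with the type of $t$ changed to in. Put
$$O'=\{i\in O:p_i(\cG)<2\theta\},\qquad Z=\{i:p_i(\cG)\ge2\theta,\ p_i(\cG')<\theta\}.$$
Then $O\subset O'\cup K(\cG')\cup Z$.

For hidden $t$, one has $p_i(\cG')-p_i(\cG)=\EE(1_{\{i\in O\}}\chi_t|\cG)$. By Bessel's inequality, the squares of these numbers sum to at most $1$ over $t\in R$. The mean of $|Z|$ under $\PP_0$ is thus at most $N/(\theta^2\gamma k)\le m^{35}$. So $|Z|\le10m^{35}$ with $\PP_0$-probability at least $0.9$.

Under $\PP_0$, no $X_l$ contains $t$, and the assumption gives $\omega_t(\cG,O)\le2\epsilon$. By (\ref{EqOverlap}) and the choice of $\epsilon$, the event
$$\mathcal E=\{\omega_t(\cG,O'\cup K(\cG'))\le1/2\}$$
satisfies $\PP_0(\mathcal E)\ge0.9$.

\emph{Step 4: passing to the elements of $T$.} The event $\mathcal E$ is determined by $(t,\cG,O')$, and $H(O'|\cG)\le Nh(2\theta)$. Given $\cG$, the signs $\chi_s$, $s\in R$, are independent. Hence, conditionally on $t$ being hidden,
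$$I(\chi_t;O'|t,\cG)\le\frac{Nh(2\theta)}{\gamma k}\le m^{11}h(2m^{-12}).$$
The right side tends to $0$ as $m$ grows. By Pinsker's inequality, the laws of $(t,\cG,O')$ under $\PP_0$ and $\PP_1$ are within total variation distance $0.1$ for large $m$. Thus $\PP_1(\mathcal E)\ge0.8$.

Since $O'\subset O$, the event $\mathcal E$ implies $\omega_t(\cG',O\cup K(\cG'))\le1/2$. The law of $(t,\cG',O)$ under $\PP_1$ is the law of $(t,\cG,O)$ under $\PP_2$. With $J=O\cup K(\cG)$, it follows that
\begin{equation}\label{EqReveal}
\PP_2\big(\omega_t(\cG,J)\le1/2\big)\ge0.8.
\end{equation}

\emph{Step 5: counting information.} Let $Y$ be the view of $P(X)$ on $J$. Given $\cG$, the set $X$ is independent of $J$ and has independent membership bits. Suppose that $t$ has type in and $\omega_t(\cG,J)\le1/2$. Its bit is then uniform and can be guessed from $Y$ with error at most $1/4$. So $Y$ carries at least $\ln2-h(1/4)>1/8$ nats about this bit. By (\ref{EqReveal}),
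$$I(X;Y|\cG,J)\ge k\cdot\frac{1-\gamma}{2}\cdot\frac{0.8}{8}\ge\frac k{21}.$$
On the other hand, mutual information is at most the mean divergence from the view of the empty set, as in \cite{Verdu}. This gives
$$I(X;Y|\cG,J)\le\ln(1/\kappa)\,\EE|P(X)\cap J|.$$
The lemma now follows from (\ref{EqWeight}).
\end{proof}

\begin{definition}
A function on $U^m$ is a \emph{first-occurrence function} if its value depends only on the list of the distinct symbols of its argument, in order of first occurrence.
\end{definition}

\begin{proposition}\label{PropFirst}
Let $U$ be a finite set and $W$ a channel on $B$ with positive entries. There is a constant $c$ such that, for every large $m$, the following holds for some $\epsilon_0>0$ and all $k$ and $n$. Let $u_1,\dots,u_m$ map subsets of $[k]$ to $U^n$, and let $\Psi_1,\dots,\Psi_n:U^m\to B$ be first-occurrence functions. Let the symbols $\Psi_i(u_1(X_1)_i,\dots,u_m(X_m)_i)$ be sent through independent copies of $W$. If $\bigcup_jX_j$ can be decoded with maximal error probability at most $\epsilon_0$, then $k\le c\,n\ln m/m$.
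\end{proposition}

\begin{proof}
Take as positions the $N=n|U|$ pairs of $[n]\times U$, and put $P_j(X)=\{(i,u_j(X)_i):i\in[n]\}$. Fix $j$ and $X_1,\dots,X_{j-1}$, and let the operands after the $j$th be empty.

Replacing a symbol that has already occurred by another such symbol does not change $\Psi_i$. So the $i$th output depends on $X_j$ only through the bits $1_{\{(i,u)\in P_j(X_j)\}}$ with $(i,u)\in O_j$. There are $s\le|U|$ such bits. The $i$th noisy output is obtained from them by a channel $V_i$ on $\{0,1\}^s$ whose rows are rows of $W$, an arbitrary row being used for patterns that do not occur.

Let $\Gamma_\kappa$ be the matrix of $s$ independent flips of probability $\kappa$. Its inverse has unit row sums and tends to the identity as $\kappa\to0$. Hence, for some $\kappa$ depending only on $U$ and $W$, every matrix $\Gamma_\kappa^{-1}V_i$ is stochastic. The input of the decoder can therefore be simulated from the view of $P_j(X_j)$ on $O_j$. An element outside the earlier operands belongs to the union exactly when it belongs to $X_j$. So Lemma~\ref{LemOpen} applies.
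\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAnd}(1)]
The conjunction is a first-occurrence function on $\{0,1\}^m$, so Proposition~\ref{PropFirst} gives the upper bound for large $m$. The remaining values of $m$ are covered by increasing $c$. For the lower bound, the operands are sent in turn while the other encoders send ones.
\end{proof}

\section{The converse for gate sets with unbounded conjunctions}\label{SecGeneral}

A general device need not compute first-occurrence functions. It can be forced to do so by identifying operands, and this operation preserves conjunctions.

A surjection $\rho:[M]\to[s]$ is \emph{rigid} if the values $1,\dots,s$ first occur in this order. The Graham--Rothschild theorem \cite{GR} states the following. Given $s\le m$ and a number of colours, there is $M$ such that every colouring of the rigid surjections $[M]\to[s]$ admits a rigid $\pi:[M]\to[m]$ for which all the maps $\sigma\circ\pi$, with $\sigma:[m]\to[s]$ rigid, have the same colour.

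For $\Phi:U^M\to B$, put $\Phi_\rho(v_1,\dots,v_s)=\Phi(v_{\rho(1)},\dots,v_{\rho(M)})$.

\begin{lemma}\label{LemRamsey}
For all finite sets $U$, $B$ and every $m$, there is $M$ with the following property. For every $\Phi:U^M\to B$ there is a surjection $\pi:[M]\to[m]$ such that $\Phi_\pi$ is a first-occurrence function.
\end{lemma}

\begin{proof}
Colour a rigid $\rho:[M]\to[s]$ by the function $\Phi_\rho$. The number of colours does not depend on $M$. Apply the theorem successively for each $s\le\min(|U|,m)$. Compositions of rigid surjections are rigid, so each application preserves the conclusions of the previous ones. This yields $\pi$ such that $\Phi_{\sigma\circ\pi}$ depends only on $s$, for rigid $\sigma:[m]\to[s]$.

If the distinct symbols of $u\in U^m$ are $v_1,\dots,v_s$ in order of first occurrence, then $u_j=v_{\sigma(j)}$ for a rigid $\sigma$. Thus $\Phi_\pi(u)=\Phi_{\sigma\circ\pi}(v_1,\dots,v_s)$ depends only on $(v_1,\dots,v_s)$.
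\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}(2)]
Let $U=B^{A\times A}$ and $m'=\lfloor m/|A|^2\rfloor$, with $m$ large. Let $M$ be given by Lemma~\ref{LemRamsey} for $m'$, and take a conjunction of length $M$. Identify the operands which are the same function of the same bit. Each bit then controls $|A|^2$ operands, one for each function $\{0,1\}\to A$, some of which may not occur. In $\bB$, the circuit computes a function $\Phi:U^M\to B$.

Identify the bits, and their operands, according to the map $\pi$ of Lemma~\ref{LemRamsey}. The resulting circuit $g$ is a conjunction of length $m'$ with at most $m$ operands, and $g^{\bB}=\Phi_\pi$ is a first-occurrence function.

Given $X_1,\dots,X_{m'}\subset[k]$, set bit $j$ to $0$ in instance $t$ exactly when $t\in X_j$. In any code for $g$, the codewords of the operands of bit $j$ form a word $u_j(X_j)\in U^n$. The decoded result gives $\bigcup_jX_j$. By Proposition~\ref{PropFirst}, $C(g)=O(\ln m'/m')$. Small values of $m$ are covered by increasing $c$, since the circuit $x_1$ has finite capacity.
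\end{proof}

{\bf Remark:} $\bA$ is \emph{supernilpotent} if, for some $m$, no circuit controlled by $m+1$ bits depends on the last bit exactly when the first $m$ bits are all $1$. This clearly implies bounded conjunctions. Conversely, the proof above applies to circuits of this more general kind. Regard $\Phi$ as a map from $U^M$ to $B^U$, and use the code twice, once with each constant value of the last bit. Comparing the two results gives the union, and Proposition~\ref{PropFirst} applies to the channel $W\times W$. By Theorem~\ref{ThmMain}(1), the two conditions are therefore equivalent.

\section{A chain of AND gates on an arbitrary device}\label{SecChain}

In the chain $g_m$ no operand is repeated. The device may then, for instance, add the codewords in a group, and no position ever closes.

For groups there is a simple argument. If $X_1\subset\dots\subset X_m$, the union reveals $X_m$. Its codeword can be cancelled, which reveals $X_{m-1}$, and so on. The final state must therefore hold $k\ln(m+1)$ nats. The proof below extends this argument to transitions that cannot be inverted.

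\begin{proposition}\label{PropChain}
Consider $n$ machines with state set $B$, $|B|=q$, and fixed initial states. At time $j\in[m]$, each machine applies a map $B\to B$ which depends arbitrarily on the machine, on $j$ and on a set $X_j\subset[k]$. The final states are sent through independent copies of a channel whose rows have pairwise divergences at most $\Lambda$. Assume that $\bigcup_jX_j$ can be decoded with maximal error probability $\epsilon$. For every integer $L\ge1$ with $2^{L+3}\le m$,
$$k\ln(L+1)\le8qn(\Lambda+\ln q)+L\eta,\qquad\text{where }\eta=(1+\epsilon k)\ln2.$$
\end{proposition}

\begin{proof}
\emph{Step 1: an approximate state nearly determines the union.} Consider a random input whose sets are empty after a fixed time. Let $T$ be its union, $\sigma\in B^n$ the state at that time, and $Y$ the channel output. Let $\hat\sigma\in B^n$ be jointly distributed with the input, the channel noise being independent of both.

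Fano's inequality gives $H(T|Y)\le\eta$. Comparison with the output law produced by $\hat\sigma$ gives $I(T;Y|\hat\sigma)\le\Lambda\,\EE d(\sigma,\hat\sigma)$, where $d$ is the Hamming distance. Hence
\begin{equation}\label{EqRobust}
H(T|\hat\sigma)\le\eta+\Lambda\,\EE d(\sigma,\hat\sigma).
\end{equation}

\emph{Step 2: random words.} Give the elements of $[k]$ independent uniform heights in $\{0,\dots,L\}$, and let $T_l$ be the set of elements of height at most $l$. Then $T_0\subset\dots\subset T_L=[k]$ is a Markov chain, and
$$\sum_{l<L}H(T_l|T_{l+1})=k\ln(L+1).$$
Words are sequences of subsets of $[k]$. The word of level $0$ with root $T$ is the single letter $T$. A word of level $l+1$ with root $T$ is $a\,T\,b$, where $a$ and $b$ are independent words of level $l$ whose roots are drawn independently from the law of $T_l$ given $T_{l+1}=T$. Unless it is specified, the root of a word of level $l$ has the law of $T_l$. The root is both the middle letter and the union of the word.

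Extend the transitions periodically in time, with period $m$. A word placed at a given time then defines a map in each machine. Its \emph{rank} is the size of its image. Let $\rho_l$ be the expected sum of the $n$ ranks, for a word of level $l$ placed at a uniform time modulo $m$.

The rank of $aTb$ is at most that of $a$ and at most that of $b$. Thus $\Delta_l=\rho_l-\rho_{l+1}\ge0$ and $\sum_l\Delta_l\le qn$. For a word $aTb$ of level $l+1$ at a uniform time, the expected number of machines in which its rank differs from that of $a$ is at most $\Delta_l$. The same holds for $b$.

\emph{Step 3: images can be described without revealing the root.} Fix an end time and let $b_L$ be a word of level $L$ ending there. Write $b_{l+1}=a_l\,T'_{l+1}\,b_l$, where $T'_l$ is the root of $b_l$. In each machine the images of the suffixes $b_l$ are nested. So there is an ordering of $B$ of which they are all initial segments. Let $F$ be the list of these $n$ orderings, and put
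$$G_l=(T'_{l+1},\dots,T'_L,a_l,\dots,a_{L-1}),\qquad Z_l=(F,G_l),\qquad \delta_l=I(T'_l;F|G_l).$$
Given $T'_{l+1}$, the root $T'_l$ is independent of $G_l$. Hence $\delta_l=I(T'_l;Z_l|T'_{l+1})$. Since $G_{l-1}$ determines $(G_l,T'_l)$, the chain rule gives
$$\sum_{l<L}\delta_l\le H(F)\le qn\ln q.$$
From $Z_l$, estimate the image of $b_l$ in each machine by the initial segment whose size is the rank of $a_l$. Let $\alpha_l$ be the expected number of wrong estimates. Its average over the end time is at most $2\Delta_l$.

\emph{Step 4: the input.} Given the chain $(T_l)$, draw independent words $E_l$ of level $l$ with roots $T_l$. Place the word
$$E_0\ T_1E_1\ T_2E_2\ \cdots\ T_LE_L$$
at some offset. Its length is $2^{L+2}-3<m/2$.

The pair $(T_{l+1},E_l)$ has the law of $(T'_{l+1},b_l)$. Use Step 3, with the end time of $E_l$, to sample $Z_l$ from its conditional law given this pair, independently of everything else. From now on $\alpha_l$ and $\delta_l$ refer to that end time.

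Let $\beta_l$ be the expected number of machines in which the map of $T_{l+1}E_{l+1}$ is not injective on the image of $E_l$. Write $E_{l+1}=a\,T_{l+1}\,b$. Injectivity holds if $E_lT_{l+1}a$ has the rank of $E_l$ and $aT_{l+1}b$ has the rank of $a$. Both words have the law of a word of level $l+1$. So the average of $\beta_l$ over the offset is at most $2\Delta_l$.

The nonnegative quantity
$$\Xi=\sum_{l<L}\big(\delta_l+\Lambda(\alpha_l+\beta_l)+\beta_l\ln q\big)$$
thus has average at most $qn(4\Lambda+3\ln q)$ over the $m$ offsets. For at least half of the offsets the word lies inside $[m]$. Fix one of these with $\Xi\le qn(8\Lambda+6\ln q)$, and fill the remaining times with empty sets.

\emph{Step 5: entropy accumulates.} Let $\sigma_l$ be the state at the end of $E_l$, and let $H_l=H(\sigma_l|E_l)$. Then
\begin{equation}\label{EqSplit}
H_{l+1}\ge I(\sigma_{l+1};T_l|E_{l+1},Z_l)+H(\sigma_{l+1}|E_l,E_{l+1},Z_l).
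\end{equation}
Given $E_l$, the state $\sigma_l$ is independent of $(E_{l+1},Z_l)$. Given $E_l$ and $E_{l+1}$, the machines where injectivity holds are known, and in them $\sigma_{l+1}$ determines $\sigma_l$. The last term of (\ref{EqSplit}) is therefore at least $H_l-\beta_l\ln q$.

For the first term, $E_{l+1}$ is independent of $(T_l,Z_l)$ given $T_{l+1}$. Hence
$$H(T_l|E_{l+1},Z_l)=H(T_l|T_{l+1})-\delta_l.$$
In each machine, let $\hat\sigma$ be a preimage of $\sigma_{l+1}$ under $T_{l+1}E_{l+1}$ in the estimated image of $E_l$, or an arbitrary state if there is none. This is a function of $(\sigma_{l+1},E_{l+1},Z_l)$, and $\EE d(\sigma_l,\hat\sigma)\le\alpha_l+\beta_l$. The input truncated after $E_l$ has union $T_l$. So (\ref{EqRobust}) gives
$$H(T_l|\sigma_{l+1},E_{l+1},Z_l)\le\eta+\Lambda(\alpha_l+\beta_l).$$
Summing (\ref{EqSplit}) over $l$ yields $n\ln q\ge H_L\ge k\ln(L+1)-L\eta-\Xi$, which proves the proposition.
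\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAnd}(2)]
In each of the $n$ positions, the device evaluates $g_m$ as a machine with state set $B$. Apply Proposition~\ref{PropChain} with $L=\lfloor\log_2m\rfloor-3$, and let $n\to\infty$ and $\epsilon\to0$.
\end{proof}

\section{Examples}\label{SecExamples}

A gate set is said to \emph{have a capacity} if $\inf_mC_m>0$ on some noisy device. By Theorem~\ref{ThmMain}, this is equivalent to bounded conjunctions.

\subsection{Boolean gates}

A set of Boolean gates has a capacity if and only if all its gates are affine over $\FF_2$. Affine gates have no conjunction of length $2$. A gate which is not affine has a restriction of the form $f(z,y)=(z+\alpha)(y+\beta)+\gamma$. The map $z\mapsto f(f(z,y),y)$ is the identity for $y=\beta+1$ and the constant $\gamma$ for $y=\beta$. Composing $m$ such maps, starting from $z=\gamma+1$, gives a conjunction of length $m$.

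The classical distinction between the exclusive OR and the AND thus survives the removal of all constraints on the decoder and the free choice of a finite device.

\subsection{Groups}

Multiplication in a finite group has a capacity if and only if the group is nilpotent. Nilpotent groups have bounded conjunctions \cite{BST}. In any other group, iterated commutators give conjunctions of every length, as in the proof of Lemma~\ref{LemCore}. Hence the quaternion group has a capacity and the symmetric group $S_3$ has none. In particular, a capacity does not require commutativity.

\subsection{Rings}

A finite ring, with its addition and multiplication, has a capacity if and only if it is nilpotent. Suppose that all products of $\nu$ elements vanish. The output of a circuit controlled by $m\ge\nu$ bits is then a sum of functions of fewer than $m$ bits. Its alternating sum over $\{0,1\}^m$ is zero, whereas that of a conjunction is $\pm(a_1-a_0)$. Conversely, a finite ring which is not nilpotent has a nonzero idempotent $e$, and multiplication on $\{0,e\}$ is the AND gate. Thus arithmetic modulo an integer has no capacity, although addition alone has one.

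\section{Further work}

A factor $\ln m$ separates the two bounds of Theorem~\ref{ThmAnd}(1). It would be interesting to know whether $C(g_m)$ is asymptotic to the forwarding rate $C_W/(m\ln2)$. The bound of Theorem~\ref{ThmAnd}(2) is not claimed to be tight.

The converses use the fact that the device is built gate by gate. They leave open the case where each position applies a freely chosen function of $m$ bounded symbols.

Finally, the device of Proposition~\ref{PropCoding} has a larger alphabet than the gate set. It remains to be decided when the noisy gates themselves, $\bB=\bA$, suffice for a positive rate.

\appendix

\section{Proof of Lemma~\ref{LemCover}}

Throughout the appendix $\bA$ has bounded conjunctions, and ``bounded'' means bounded in terms of $\bA$ alone. Two facts about degrees are used.

First, a function of $s$ maps of $p$-degree at most $D$ has $p$-degree at most $sD$. This follows by multiplying indicator functions.

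Secondly, a product of any number of maps $\phi_i$ of $p$-degree at most $D$ into a $p$-group $P$ has $p$-degree at most $|P|D$. Indeed, the augmentation ideal $I$ of the group algebra $\FF_p[P]$ satisfies $I^{|P|}=0$. In the expansion of $\prod_i(1+([\phi_i]-1))$, only the terms with fewer than $|P|$ factors from $I$ remain.

\subsection{Cores}

A \emph{tree} is a formula without repeated variables. A \emph{labelling} gives each leaf a value in $A$. A \emph{context} $\gamma$ is a tree with a distinguished leaf, the hole. A labelling $x$ of the other leaves defines a map $\gamma_x:A\to A$. Let $E(\gamma)$ be the set of these maps. Inserting $\gamma$ into the hole of $\gamma'$ gives a context whose set is $E(\gamma)E(\gamma')$.

A \emph{core} is a set $E=E(\gamma)$ with $EE=E$. There are finitely many cores, and each is a finite semigroup.

\begin{lemma}\label{LemCore}
Let $E$ be a core and $e\in E$ an idempotent.
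\begin{enumerate}
\item $G=eEe$ is a nilpotent group, hence the product of its Sylow subgroups $G_p$.
\item If $u,v\in E$ and $w,w'\in E\cup\{\mathrm{id}\}$ satisfy $euwve=euw've$, then $uwv=uw'v$.
\item If $E(\gamma)\subset E$, the component in $G_p$ of $x\mapsto e\gamma_xe$ has bounded $p$-degree.
\end{enumerate}
\end{lemma}

\begin{proof}
One bit can select between any two elements of $E$, by controlling the leaves of a context whose set is $E$. Products are obtained by stacking circuits. So are inverses and Sylow components in $G$, since they are powers. Suppose that a controlled circuit computes one map when all its bits are $1$ and a different fixed map otherwise. Feeding it a suitable constant then gives a conjunction.

(1) If the finite monoid $eEe$ is not a group, it contains an idempotent $f\ne e$. A product of factors in $\{e,f\}$ equals $e$ if all the factors are $e$, and equals $f$ otherwise. This gives unbounded conjunctions. If $G$ is not nilpotent, then for every $m$ some left-normed commutator $[c_0,c_1,\dots,c_m]$ differs from $e$. Letting bit $j$ select between $c_j$ and $e$ gives a conjunction of length $m$.

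(2) Since $E=EE$, the element $u$ is a product of more than $|E|$ elements of $E$. Two prefixes of this product are equal, so $u=u_1fu_2$ with $u_1,u_2\in E$ and $f\in E$ idempotent. By (1), $fu_2eu_1f$ has an inverse $c$ in the group $fEf$. Hence $u=(u_1cfu_2)\,eu$. Symmetrically, $v\in veE$. Multiplying the assumed equality on both sides gives the claim.

(3) Let $\phi$ be this component, and fix $a_0\in A$. For a labelling $\alpha$, let $|\alpha|$ be the number of leaves whose label is not $a_0$. Write $\alpha\preceq x$ if $x$ agrees with $\alpha$ on these leaves. Let $x\wedge\alpha$ keep the labels on which $x$ and $\alpha$ agree, with $a_0$ elsewhere.

Order the labellings by nondecreasing $|\alpha|$, and take all products in this order. Define $c_\alpha\in G_p$ inductively by $\phi(x)=\prod_{\alpha\preceq x}c_\alpha$. Let $\phi_\alpha(x)$ be $c_\alpha$ if $\alpha\preceq x$ and $e$ otherwise. Then
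$$\phi(x\wedge\alpha)=\prod_{\beta\preceq\alpha}\phi_\beta(x),$$
and the last factor is $\phi_\alpha(x)$. By induction, $\phi_\alpha$ is a group word in the maps $x\mapsto\phi(x\wedge\beta)$.

At each of the $|\alpha|$ leaves, let one bit select between the label of $\alpha$ and $a_0$. Unless $c_\alpha=e$, this gives a conjunction of length $|\alpha|$. So $\phi=\prod_\alpha\phi_\alpha$ is a product of maps into $G_p$ that each depend on a bounded number of leaves. Its $p$-degree is therefore bounded.
\end{proof}

\subsection{Probes}

Fix an idempotent $e$ in each core. Write $a\equiv b$ if, for every core $E$ and every context with $E(\gamma)\subset E$, changing one label from $a$ to $b$ never changes $e\gamma_xe$. This is an equivalence relation on $A$.

For each pair $a\not\equiv b$, choose a context, a leaf, a labelling of the other leaves and a Sylow component that distinguish them. This gives a \emph{test} $\chi:A\to G_p$ with $\chi(a)\ne\chi(b)$. Substituting a tree $\tau$ for that leaf keeps the set of the context inside $E$. Hence $\chi(\tau^{\bA}(x))$ has bounded $p$-degree.

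Let $u$ be a node of a tree strictly below a node $v$. The \emph{pruned context} $\gamma_{uv}$ consists of the path from $u$ to $v$, with $u$ as the hole and with every child hanging off the path turned into a leaf. A \emph{probe} of the tree is one of the following functions of the labelling:
\begin{itemize}
\item the label of a leaf;
\item a test applied to the value of a node;
\item a Sylow component of $ese$, where $E(\gamma_{uv})$ is a core, $e$ is its idempotent, and $s$ is the map computed along the path from $u$ to $v$.
\end{itemize}
Each probe has an associated prime $p$, taken to be $2$ for labels, and has bounded $p$-degree. A list of probes is \emph{sufficient} if any two labellings that agree on these probes give the same value at the root.

\begin{lemma}\label{LemProbes}
Every tree has a sufficient list of bounded length.
\end{lemma}

\begin{proof}
Call a node \emph{exposed} if, for some $a\equiv b$ and some labelling outside its subtree, forcing the values $a$ and $b$ at this node gives different values at the root.

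Antichains of exposed nodes have bounded size. To see this, take a large antichain and descend from the root, always into the child containing the most members. As the arities are bounded, this gives many nodes on one branch, with a member hanging off the branch between any two of them. By Ramsey's theorem, four of these nodes have the same set $E$ for all six pruned contexts between them. Then $E$ is a core.

Let $y$ be a member hanging off the middle part, and turn it into a leaf. The context from the first node to the fourth has its set inside $E$. Its map has the form $uwv$ with factors in $E$, and only $w$ depends on $y$. By the definition of $\equiv$ and Lemma~\ref{LemCore}(2), this map does not change when the value of $y$ is replaced by an equivalent one. So $y$ is not exposed, which is a contradiction.

Let the \emph{skeleton} consist of the root, the exposed nodes and their ancestors. A child of a skeleton node which is outside the skeleton is a \emph{side node}. Side nodes are not exposed. The skeleton has a bounded number of lowest nodes. It therefore consists of a bounded number of \emph{junctions}, which are the nodes not having exactly one child in the skeleton, and a bounded number of paths above them. Each path is a word of one-gate pruned contexts, and $\gamma\mapsto E(\gamma)$ maps such words morphically into a fixed finite semigroup.

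By the factorization forest theorem \cite{ISimon}, each of these words has a recursive factorization of bounded depth. At each step, a factor is split either into two factors, or into factors which all have the same idempotent image, here a core. Keep the whole word. Recursively keep both parts of a binary split, and the first and last parts of an idempotent split. A bounded number of factors are kept.

Mark the side nodes of the junctions and of the kept one-letter factors. The list consists of the labels of the leaves in the skeleton, all tests at the marked nodes, and all probes of the third kind for the kept factors that have an idempotent split.

Suppose that $x$ and $x'$ agree on this list. Their values at each marked node are equivalent. Copy the labels of $x'$ into $x$ below the marked nodes, one node at a time. This does not change the value at the root, because these nodes are not exposed. It does not change the listed probes of the third kind, by the definition of $\equiv$. It may thus be assumed that $x$ and $x'$ give equal values at all marked nodes.

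Every kept factor now computes the same map under $x$ and $x'$. This is clear for letters. It follows by induction for binary splits, and by induction and Lemma~\ref{LemCore}(2) for idempotent splits. Going up the skeleton, the two labellings give the same value at the root.
\end{proof}

\subsection{Construction of the algebras}

\begin{proof}[Proof of Lemma~\ref{LemCover}]
A property of finite labelled trees is recognized by a finite bottom-up automaton if and only if it is definable in monadic second-order logic \cite{TW}. The value of a node, the map computed along a path and the set $E(\gamma_{uv})$ are computed by finite automata, so they are definable. Quantifying over two labellings expresses that a list of bounded length is sufficient.

Order the lists by length, then by the kinds of their probes, then by the depth-first positions of their nodes. By Lemma~\ref{LemProbes}, the first sufficient list has bounded length. It is definable and does not depend on the labelling. The same holds for the table which gives the value at the root from the values of its probes, with a default entry for tuples that do not occur.

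For each of the finitely many primes associated with probes, let $\Theta_p$ map a labelled tree to this table together with the values of the listed probes associated with $p$. It takes finitely many values and is computed by a finite automaton. On each tree it has bounded $p$-degree. Together, the maps $\Theta_p$ determine the value at the root.

Call two labelled trees equivalent if they give the same value of $\Theta_p$ when inserted into any labelled context, including the trivial one. This relation is compatible with the gates, and it has finite index because $\Theta_p$ is computed by a finite automaton. Let $\bA_p$ be the quotient algebra, and let $\iota_p(a)$ be the class of a leaf labelled $a$.

A fixed finite family of contexts separates the classes. Hence, on each tree, the class is a function of a bounded number of maps of bounded $p$-degree. Identifying variables does not increase the degree, which proves the first statement for all circuits. The class determines $\Theta_p$, which proves the second.
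\end{proof}

\end{document}
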